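# White-Box No Free Lunch from Obfuscation and the Hardness of Satisfiability

Claude

*Autonomous unpublished manuscript*

## Abstract

No Free Lunch results are obtained for algorithms that are handed a short description (a Boolean circuit) of the function to be optimized. Subexponentially secure indistinguishability obfuscation and one-way functions are assumed. A polynomial time procedure turns a description of any function on $\{0,1\}^n$ into a description of a permutation of that function. Up to polynomial factors, no algorithm reading the result improves on random search by more than the best satisfiability algorithm improves on exhaustive search. Consequently, random search can be made optimal to within $2^{\varepsilon n}$, for every $\varepsilon>0$, if and only if circuit satisfiability has nonuniform complexity essentially $2^n$. For functions with polynomially many values, the description can be made worth no more than polynomially many random evaluations if and only if satisfiability is exponentially hard. For these functions, and for all others once a dummy bit is added to the domain, the description is shown to reveal nothing beyond the permutation closure.

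## 1 Introduction

The No Free Lunch theorem says that all blackbox search algorithms perform alike over the set of all functions [22] [15]. Schumacher, Vose and Whitley [17] showed that it holds over a set of functions exactly when the set is closed under permutation. To the objection that practical problems have compact descriptions, they replied that some closed sets, such as the needle-in-a-haystack functions, have them too.

Two parts of the objection survive. First, closed sets are rare [11], and a sufficiently tight bound on description length destroys closure [19]. Second, a compact description is normally *given* to whoever must solve the problem, and the natural description of a needle is its location. The theorems above, like the Almost No Free Lunch theorem [5], say nothing about an algorithm that reads the description. This gap between No Free Lunch and complexity theory is discussed in [4] and [21].

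This paper addresses both parts, assuming subexponentially secure indistinguishability obfuscation and one-way functions. A *scrambler* is constructed which, in polynomial time, converts a circuit for $f$ into a circuit for a permutation of $f$. It has three properties.

- Scrambled descriptions of two functions are indistinguishable if and only if the functions have the same permutation closure. If they take more than polynomially many values, one dummy bit is first added to the domain.
- Any advantage over random search in reaching a target value yields the same advantage, up to a polynomial factor, over exhaustive search for worst-case circuit satisfiability.
- If satisfiability is exponentially hard and $f$ takes polynomially many values, then polynomially many random evaluations of $f$ suffice to counterfeit the scrambled description.

The hardness of satisfiability is also shown to be necessary for the last two conclusions to hold at full strength. The results concern scrambled representations, and make no claim about the natural encoding of any problem.

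The closest earlier work is in cryptography. Shmueli and Zhandry [18] built permutations that can absorb a transposition under obfuscation, and obtained one-way permutations from them. Section 3 is a self-contained version of their technique, and the planting of a second preimage in Section 5 also follows them. Ilango and Lombardi [12] used obfuscation as a worst-case to average-case reduction to obtain optimally hard one-way *functions*. Such functions need not preserve a permutation closure when used as representations. Canetti, Lin, Tessaro and Vaikuntanathan [3] obfuscate samplers having equal output distributions, which is an analogue of the first property for values drawn with replacement. Impagliazzo, Kabanets, Kolokolova, McKenzie and Romani [13] showed, for certain properties of Boolean functions, that an advantage from reading a circuit gives a satisfiability algorithm. Their idea is used in Section 6. The contributions here are the three properties above and the equivalences of Section 7.

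## 2 White-Box Search Framework

### 2.1 Definitions

Let $\mathcal X=\{0,1\}^n$, identified with $\{0,\dots,N-1\}$ where $N=2^n$. Fix a sufficiently large size bound $s>n$, and let $\mathcal Y=\{0,\dots,2^s-1\}$. Functions $f:\mathcal X\to\mathcal Y$ are to be maximized. The *permutation closure* $[f]$ consists of the functions $f\circ\pi$, where $\pi$ is a permutation of $\mathcal X$. The *histogram* of $f$ records how often each value occurs. Thus $[f]=[g]$ exactly when the histograms agree.

A *description* of $f$ is a Boolean circuit of fan-in two that computes it. The same letter will denote both. Size counts all gates, including inputs and outputs. Call $f$ *compressible* if it is given by a description of size at most $s$, and *few-valued* if it takes at most $s$ values.

An algorithm of *cost* $T$ is a circuit of size $T$ which may use random bits. A *white-box algorithm* receives a description and returns a point of $\mathcal X$. It *reaches* $y$ if the described function is at least $y$ at that point. Algorithms are nonuniform, so they may be tailored to $f$ and $y$.

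The *density* of $y$ is the fraction $\delta$ of points at which $f\ge y$. *Random search* evaluates points in uniformly random order, and its *performance vector* is the sequence of values it sees. In $T$ evaluations it reaches $y$ with probability $\Theta(\min(1,T\delta))$.

A *test* is an algorithm with a one-bit output. Its *advantage* on two random inputs is the absolute difference of its acceptance probabilities.

Let $H(k,s)$ be the least cost of deciding, with error at most $1/3$ on every instance, whether a circuit with $k$ inputs and size at most $s$ is satisfiable. It is nondecreasing in $s$, and exhaustive search gives $H(k,s)\le 2^ks^{O(1)}$. Define the *speedup* and the *exponent* of satisfiability by

$$\Lambda(k)=\frac{2^k}{H(k,s)},\qquad \gamma=\sup_{b\ge2}\ \liminf_{k\to\infty}\frac{\log_2H(k,k^b)}{k}.$$

Then $0\le\gamma\le1$. The conditions $\gamma>0$ and $\gamma=1$ are nonuniform versions, for general circuits, of the exponential time hypothesis and its strong form. Neither is assumed unless stated.

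### 2.2 Assumptions

Two random strings are *$\lambda$-indistinguishable* if no test of cost $2^\lambda$ has advantage above $2^{-\lambda}$. The following are assumed throughout, for all large $\lambda$.

**A1 (Obfuscation):** There is a randomized algorithm $\mathcal O$ which takes $\lambda$ and a circuit $Q$, runs in time polynomial in $\lambda$ and the size of $Q$, and returns a circuit computing the same function. If $Q$ and $Q'$ have the same size and compute the same function, then $\mathcal O(Q)$ and $\mathcal O(Q')$ are $\lambda$-indistinguishable.

**A2 (Puncturing):** For any input and output lengths there are functions $F_K$, indexed by a random key $K$, with the following property. For each set $J$ of inputs, a key $K_J$ can be derived from $K$ which computes $F_K$ outside $J$. Moreover, $(K_J,F_K|_J)$ is $\lambda$-indistinguishable from $K_J$ paired with independent uniform values. All operations take time polynomial in $\lambda$, $|J|$ and the lengths.

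After a polynomial rescaling of the security parameter, A1 is subexponentially secure indistinguishability obfuscation [1]; see [14] for a construction from well-studied assumptions. A2 is a standard consequence of subexponentially secure one-way functions [9] [6] [2]. Their joint use goes back to Sahai and Waters [16].

The letter $c$ denotes a sufficiently large constant depending only on these primitives.

## 3 A Duality for Descriptions

The duality of [17] moves a permutation from the function to the algorithm. The duality in this section moves a transposition from the function to a hidden representation. Everything in this section holds for $n\le s$.

The first step is a shuffle in which two neighboring outputs can be exchanged by editing a few random choices. It uses the counting trees of [7] and [8] in the manner of [18]. Let $\tau_j$ be the transposition of $j$ and $j+1$.

**LEMMA1:** Let $M=8sN$. For some $\rho=s^{O(1)}$, each table $\omega$ with $M$ entries of $\rho$ bits determines a permutation $\pi_\omega$ of $\mathcal X$ such that:

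1. Both $\pi_\omega$ and its inverse can be evaluated in time $s^{O(1)}$ by looking up entries.
2. For each $j$ there are an involution $\theta$ of the tables and sets $J(\omega)=J(\theta\omega)$ of at most $2n$ entries, both computable at cost $2^{s^{O(1)}}$, such that $\theta\omega$ agrees with $\omega$ outside $J(\omega)$. For all but a fraction $4\cdot2^{-8s}$ of the tables,
$$\pi_{\theta\omega}=\tau_j\circ\pi_\omega .$$

**Proof:** For $\beta\in\{0,1\}^N$, list the positions of its zeros in increasing order, followed by the positions of its ones in increasing order. Let $R_\beta(x)$ be item $x$ of this list. Two identities follow from the definition.

- If $\beta[j]=\beta[j+1]$, then $j$ and $j+1$ are consecutive in the list. Hence $\tau_jR_\beta=R_\beta\tau_{j'}$, where $j'=R_\beta^{-1}(j)$.
- Otherwise $\tau_jR_\beta=R_{\beta'}$, where $\beta'$ is $\beta$ with those two bits exchanged.

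For $B=(\beta_1,\dots,\beta_{8s})$ put $\pi_B=R_{\beta_1}\cdots R_{\beta_{8s}}$. In the product $\tau_j\pi_B$, move the transposition to the right by the first identity until the second identity absorbs it. Let $B^*$ be $B$ with the two bits concerned exchanged, so that $\pi_{B^*}=\tau_j\pi_B$. If the transposition is never absorbed, put $B^*=B$. For uniform $B$ this has probability $2^{-8s}$. The exchange leaves earlier strings unchanged and leaves the two bits unequal, so $B^{**}=B$.

Each string $\beta$ is generated from $N$ table entries, using a complete binary tree whose leaves are its positions. One entry samples the total number of ones from the binomial distribution. Each internal node has one entry which, given the number of ones below that node, samples the number below its left child from the hypergeometric distribution. A single descent of the tree evaluates $R_\beta$ or its inverse.

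These distributions can be sampled in time $s^{O(1)}$, to within total variation distance $2^{-8s}/M$, always returning a feasible count [7]. (Each has a known mode $m$ and gives $i$ probability at most $1/(|i-m|+1)$. Rejection sampling over dyadic scales about $m$ therefore succeeds with probability $\Omega(1/n)$ per attempt, and Stirling's series supplies the probabilities to the required precision.)

Let $\pi_\omega=\pi_B$, where $B$ is generated by $\omega$. This proves the first claim. For uniform $\omega$, the distribution $\mu$ of $B$ is within $2^{-8s}$ of uniform.

Let $J(\omega)$ consist of the entries at the ancestors of the two exchanged leaves, and let it be empty if there is no exchange. It is the same set for $B$ and $B^*$. Since $B$ determines every count, the tables generating $B$ form a product set with one factor per entry. The exchange alters only counts on the two paths, and not the total. So the factors for $B$ and $B^*$ agree outside $J(\omega)$.

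Order the product of the factors in $J(\omega)$ lexicographically, both for $B$ and for $B^*$. Pair the $i$th element of one with the $i$th element of the other whenever both exist. Let $\theta$ interchange paired elements, keeping all other entries, and let it fix unpaired tables. This involution can be computed by enumeration.

The fraction of unpaired tables is

$$\sum_B\max\{0,\ \mu(B)-\mu(B^*)\}\le2\cdot2^{-8s},$$

because $B\mapsto B^*$ preserves the uniform distribution. The fraction for which absorption fails is also at most $2\cdot2^{-8s}$. All remaining tables satisfy the required identity. □

The scrambler $\mathcal S$ can now be defined. Given a description $g$ of size at most $2s^3$, choose a key $K$, let $\omega_K$ be the table of values of $F_K$, and put $\pi=\pi_{\omega_K}$. Let $Q[g,K]$ be the circuit that computes $g\circ\pi$, evaluating $F_K$ whenever it needs an entry. Set

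$$\mathcal S(g)=\mathcal O(Q[g,K]).$$

For the proof, let $\omega_K[J\leftarrow v]$ be $\omega_K$ with the entries in $J$ replaced by $v$. Let $Q[g,K_J,v]$ be the circuit that uses this table instead, computing it from $K_J$ and $v$. All these circuits, for $|J|\le2n$, are padded to a common size.

The parameter $\lambda$ is a fixed power of $s$, chosen below. Thus $\mathcal S$ runs in time $s^{O(1)}$, and always returns a description of a member of $[g]$. In a pair $(\mathcal S(g),\pi)$, the second component is the complete list of values of the permutation used in the first.

**THEOREM ("Duality"):** Assume A1 and A2. Let $g$ and $g'$ have size at most $s^3$, and suppose that $g'=g\circ\tau$ as functions, where $\tau$ is a transposition or the identity. Then no test of cost $2^{3s}$ has advantage above $2^{-5s}$ on

$$(\mathcal S(g'),\ \tau\circ\pi)\qquad\text{and}\qquad(\mathcal S(g),\ \pi).$$

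**Proof:** For the identity, fix $K$ and apply A1.

Next let $\tau=\tau_j$. In this case the advantage will be bounded by $2^{-7s}$, for descriptions of size $2s^3$ and a test $D$ of cost $2^{4s}$.

Call $\omega$ *good* if $\pi_{\theta\omega}=\tau\pi_\omega$. A good table has *type* $(J,u,v)$ if $J(\omega)=J$, $\omega|_J=u$ and $(\theta\omega)|_J=v$. Note that $\theta$ interchanges the tables of types $(J,u,v)$ and $(J,v,u)$. Fix a triple $(J,u,v)$ and compare

$$\begin{aligned}
a&=\Pr\big[\omega_K\text{ has type }(J,u,v),\ D(\mathcal S(g'),\tau\pi)=1\big],\\
b&=\Pr\big[\omega_K\text{ has type }(J,v,u),\ D(\mathcal S(g),\pi)=1\big].
\end{aligned}$$

In the first experiment, replace $Q[g',K]$ by the equivalent circuit $Q[g',K_J,\omega_K|_J]$, using A1. The experiment now depends on $K$ only through $K_J$ and $\omega_K|_J$. Replace the latter by uniform values, using A2. Treat the second experiment in the same way.

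Write $\omega^u=\omega_K[J\leftarrow u]$ and $\omega^v=\omega_K[J\leftarrow v]$. Then $a$ and $b$ are within $2\cdot2^{-\lambda}$, respectively, of

$$\begin{aligned}
&2^{-\rho|J|}\Pr\big[\omega^u\text{ has type }(J,u,v),\ D(\mathcal O(Q[g',K_J,u]),\tau\pi_{\omega^u})=1\big],\\
&2^{-\rho|J|}\Pr\big[\omega^v\text{ has type }(J,v,u),\ D(\mathcal O(Q[g,K_J,v]),\pi_{\omega^v})=1\big].
\end{aligned}$$

The two conditions on type are equivalent. When they hold, $\pi_{\omega^v}=\tau\pi_{\omega^u}$. The second arguments of $D$ are then equal, and the two circuits compute the same function, since $g\circ\pi_{\omega^v}=g'\circ\pi_{\omega^u}$. Another use of A1 gives $|a-b|\le5\cdot2^{-\lambda}$.

Applying A2 to one entry at a time shows that $\omega_K$ fails to be good with probability at most $4\cdot2^{-8s}+M2^{-\lambda}$. There are at most $Z=(M+1)^{2n}2^{4n\rho}$ types. Summing over them, the advantage of $D$ is at most

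$$4\cdot2^{-8s}+(5Z+M)\,2^{-\lambda}.$$

Here $Z=2^{s^{O(1)}}$, and each test to which A1 or A2 was applied has cost $2^{s^{O(1)}}\lambda^{O(1)}$. The implied constants do not depend on $\lambda$. Taking $\lambda$ to be a large enough power of $s$ justifies those applications and makes the advantage at most $2^{-7s}$.

Finally, the transposition of $i<j$ is the product

$$\tau_i\tau_{i+1}\cdots\tau_{j-1}\tau_{j-2}\cdots\tau_i$$

of fewer than $2N$ factors. Let $\sigma_t$ be the product of the first $t$ factors. It is composed of at most two cyclic shifts of intervals, so $g\circ\sigma_t$ has a description of size $s^3+O(n)\le2s^3$. Use $g$ and $g'$ as the first and last descriptions.

The case just proved compares $(\mathcal S(g\circ\sigma_t),\sigma_t\pi)$ with $(\mathcal S(g\circ\sigma_{t-1}),\sigma_{t-1}\pi)$, because a test can itself apply $\sigma_{t-1}$ to the list it receives. The total advantage is at most $2N\cdot2^{-7s}\le2^{-5s}$. □

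**COROLLARY:** Assume A1 and A2. Let $g$ have size at most $s^3$, and let $x$ be returned by an algorithm of cost at most $2^{2s}$ on input $\mathcal S(g)$. If $g(a)=g(b)$, then

$$\big|\Pr[\pi(x)=a]-\Pr[\pi(x)=b]\big|\le2^{-5s}.$$

To see this, take $g'=g$, let $\tau$ transpose $a$ and $b$, and test whether the listed permutation sends $x$ to $a$.

## 4 Descriptions and Permutation Closure

Two compressible functions may have the same histogram without any efficiently computable permutation being known to relate them. The next two lemmas show that none is needed. It suffices to travel from one to the other through short descriptions, even if the route is exponentially long and hard to find.

Call two descriptions *linked* if they are joined by a sequence of at most $2^{2s}$ steps, through descriptions of size at most $s^3$, where each step composes the function with a transposition or the identity. By duality, a test of cost $2^{3s}$ has advantage at most $2^{-3s}$ on the scrambled forms of linked descriptions.

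**LEMMA2:** Let $f$ and $g$ have size at most $s^3/2$ and take at most $2s$ values. If $[f]=[g]$, then they are linked.

**Proof:** Apply insertion sort to $\langle f(0),\dots,f(N-1)\rangle$. At any moment the sequence consists of an initial segment, which is sorted except for one element, followed by an untouched part. The initial segment has at most $2s+2$ constant runs. It is therefore computed by a circuit of size $O(s^2)$ holding their endpoints and values. The untouched part is computed by $f$.

So every intermediate function has a description of size at most $s^3$. After at most $N^2/2$ transpositions, the nondecreasing member of $[f]$ is reached. The same holds for $g$. □

With many values, a sorted segment need not have a short description. One spare bit removes the difficulty. Define $f^+$ on $\{0,1\}\times\mathcal X$ by $f^+(0,x)=f(x)$ and $f^+(1,x)=0$. This halves the density of each positive value.

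**LEMMA3:** If $f$ and $g$ are compressible and $[f]=[g]$, then $f^+$ and $g^+$ are linked.

**Proof:** List $\mathcal X$ as $a_1,\dots,a_N$ in lexicographic order of $(f(x),x)$, and as $b_1,\dots,b_N$ in lexicographic order of $(g(x),x)$. Since the histograms agree, $f(a_i)=g(b_i)$ for every $i$. Put

$$h_i(0,x)=\begin{cases}0&x\in\{a_1,\dots,a_i\}\\ f(x)&\text{otherwise,}\end{cases}\qquad
h_i(1,x)=\begin{cases}g(x)&x\in\{b_1,\dots,b_i\}\\ 0&\text{otherwise.}\end{cases}$$

Each membership question is settled by one comparison, with the constant $(f(a_i),a_i)$ or $(g(b_i),b_i)$. Hence $h_i$ has size $O(s)$. Moreover, $h_i$ is obtained from $h_{i-1}$ by transposing $(0,a_i)$ and $(1,b_i)$.

The sequence begins at $h_0=f^+$, and its last member $h_N$ depends only on $g$. The same construction with $g$ in place of $f$ joins $g^+$ to $h_N$. □

Combining these lemmas gives the first white-box No Free Lunch result.

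**WNFL1:** Assume A1 and A2, and let $f$ and $g$ be compressible. Then $[f]=[g]$ if and only if no test of cost $2^{3s}$ has advantage above $2^{-3s}$ on $\mathcal S(f^+)$ and $\mathcal S(g^+)$. For few-valued functions, the same holds with $\mathcal S(f)$ and $\mathcal S(g)$.

The "if" direction holds because a test of this cost can compute the histogram.

In particular, suppose an algorithm of cost $T\le2^{2s}$ reaches $y>0$ on $\mathcal S(f^+)$ with probability $p$. Given any compressible $g\in[f]$, one may scramble $g^+$, run the algorithm, and apply $\pi$ to its answer. This reaches $y$ on $g$ with probability at least $p-2^{-3s}$, at cost $T+s^c$. Scrambling thus makes every compressible member of a closure as hard as the hardest one.

## 5 White-Box Search and Random Search

The next lemma says that an algorithm which can aim at a small region of the hidden space can decide satisfiability.

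**LEMMA4:** Assume A1 and A2. Let $g$ have size at most $s^3/2$, let $1\le k\le n$, and fix $u_0\in\{0,1\}^k$. Let $x$ be returned by an algorithm $A$ of cost $T$ on input $\mathcal S(g)$. The probability $p$ that $\pi(x)$ begins with $u_0$ satisfies

$$p\le\frac{12\,(T+s^c)}{H(k,s)}.$$

**Proof:** Since $H(k,s)\le2^ks^c$, the claim is immediate unless $p\ge2^{-k}$ and $T\le2^{2s}$. Assume both.

Let $C$ be an instance of satisfiability with $k$ inputs and size at most $s$. If $C(u_0)=1$, answer "satisfiable". Otherwise write points as $(u,z)$, with $u\in\{0,1\}^k$, and form

$$g_C(u,z)=\begin{cases}g(u_0,z)&\text{if }C(u)=1\\ g(u,z)&\text{otherwise.}\end{cases}$$

This needs one copy of $g$, so its size is at most $s^3$.

A *trial* draws a fresh $\mathcal S(g_C)$, runs $A$ to obtain $x$, and uses the key to compute the first $k$ bits $u$ of $\pi(x)$. Call the trial *decisive* if $u=u_0$ or $C(u)=1$. A *round* consists of $R=\lceil5/p\rceil$ independent trials. It *passes* if it contains a decisive trial and the first such trial has $u=u_0$.

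Suppose $C$ is unsatisfiable. Then $g_C$ and $g$ compute the same function. By duality, each trial gives $u_0$ with probability at least $p-2^{-5s}\ge p/2$. No other outcome is decisive, so a round passes with probability at least $1-e^{-5/2}>0.9$.

Suppose instead that $C(w)=1$. Then $g_C(w,z)=g_C(u_0,z)$ for every $z$. Summing the Corollary over $z$ gives

$$\Pr[u=u_0]\le\Pr[u=w]+2^{-4s}.$$

Now sum over the position of the first decisive trial. The probability that its outcome is $u_0$ exceeds the probability that its outcome is $w$ by at most $R2^{-4s}$. These two events are disjoint, and $R\le6\cdot2^s$. Hence a round passes with probability at most $(1+R2^{-4s})/2<0.55$.

Run two rounds, and answer "unsatisfiable" exactly when both pass. The error is below $1/3$ in either case. Therefore $H(k,s)\le2R(T+s^c)\le12(T+s^c)/p$. □

**WNFL2:** Assume A1 and A2. Let $f$ be compressible, let $y$ have density $\delta>0$, and let $p$ be the probability that a white-box algorithm of cost $T$ reaches $y$ on $\mathcal S(f)$. Then

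$$p\le12\,\Lambda(n)\,(T+s^c)\,\delta .$$

If $f$ is few-valued or nondecreasing, and $\delta\le1/2$, then also

$$p\le25\,\Lambda(k)\,(T+s^c)\,\delta,\qquad k=\lfloor\log_2(1/\delta)\rfloor .$$

**Proof:** For the first bound, apply LEMMA4 with $k=n$ to each of the $\delta N$ points at which $f\ge y$.

The second bound exceeds one if $T>2^{2s}$, so assume otherwise. If $f$ is nondecreasing, every point with $f\ge y$ begins with $k$ ones. Since $2^{-k}<2\delta$, LEMMA4 gives the bound with 24 in place of 25.

If $f$ is few-valued, this argument applies to the nondecreasing member of $[f]$, which has size $O(s^2)$. Success can be tested by evaluating the description. By LEMMA2, returning to $f$ changes $p$ by at most $2^{-3s}$, which is less than $\Lambda(k)s^c\delta$. □

Thus, beyond a fixed polynomial budget, the gain over random search is at most a constant times the speedup for satisfiability. In the other direction, a satisfiability algorithm helps on every description. No cryptographic assumption is needed for this.

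**LEMMA5:** For each $y$, $k\le n$ and $z\ge s$, there is a white-box algorithm of cost $z^cH(k,z^c)$ with the following property. On every description of size at most $z$ for which $y$ has density at least $2^{-k}$, it reaches $y$ with probability at least $1/3$.

**Proof:** Let $g$ be the description, and choose a uniformly random affine map $h:\{0,1\}^k\to\mathcal X$ over the two-element field. Its values are uniform and pairwise independent. The number of $u$ with $g(h(u))\ge y$ therefore has mean $m\ge1$ and second moment at most $m+m^2$. It is positive with probability at least $m^2/(m+m^2)\ge1/2$.

Find such a $u$ one bit at a time with the satisfiability algorithm, repeating calls so that the total error is at most $1/6$. □

## 6 Counterfeiting a Description

WNFL2 concerns one task, that of reaching a target. For few-valued functions there is a statement covering every use of the description. It rests on the fact that nearby histograms are hard to tell apart.

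**LEMMA6:** Assume A1 and A2. Let $f$ and $g$ be few-valued and of size at most $s^3/2$. Suppose their values at a uniform point have distributions within total variation distance $2^{-k}$, where $1\le k\le n$. Then a test of cost $T$ has advantage at most $s^{O(1)}\sqrt{T/H(k,s)}$ on $\mathcal S(f)$ and $\mathcal S(g)$.

**Proof:** The claim is trivial unless $2^k\ge8s$ and $T\le2^{2s}$, so assume both.

Let $y_0$ be a most frequent value of $f$. Transform the histogram of $f$ into that of $g$ by correcting each value $y\ne y_0$ in turn, moving points between $y$ and $y_0$. Split each correction into moves whose sizes are the powers of two in its binary expansion.

There are at most $2sn$ moves, each of size at most $N2^{-k}$. Every intermediate histogram has at most $2s$ values. At most $N2^{-k}$ points are taken from $y_0$ in total, so its count stays at least $N/s-N2^{-k}\ge N/(2s)$.

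For each histogram $h$ in this sequence, let $e_h$ list the occurrences of $y_0$ first and the other values in increasing order. It has size $O(s^2)$. Let $\alpha(h)$ be the probability that the test accepts $\mathcal S(e_h)$. By LEMMA2, every description of size at most $s^3/2$ with histogram $h$ is accepted, after scrambling, with probability within $2^{-3s}$ of $\alpha(h)$.

Consider two consecutive histograms $h,h'$, named so that $h'$ results from $h$ by changing $2^j$ occurrences of $y_0$ to $y$. Put $\Delta=|\alpha(h)-\alpha(h')|$ and $k'=k-\lceil\log_2 2s\rceil$. The claim is that

$$H(k',s)\le s^{O(1)}\,T/\Delta^2. \tag{$*$}$$

Exhaustive search gives this when $\Delta<2^{-s}$, so suppose $\Delta\ge2^{-s}$.

Since $2^{k'+j}\le N/(2s)$, the function $e_h$ equals $y_0$ on the first $2^{k'+j}$ points. For a circuit $C$ with $k'$ inputs and size $O(s^2)$, define

$$e_C(x)=\begin{cases}y&\text{if }x<2^{k'+j}\text{ and }C(\lfloor x/2^j\rfloor)=1\\ e_h(x)&\text{otherwise.}\end{cases}$$

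Its histogram is $h$ if $C$ has no solution, and $h'$ if $C$ has exactly one. Running the test on $O(\Delta^{-2}\log s)$ independent copies of $\mathcal S(e_C)$ separates these cases with error at most $s^{-2}$.

By the isolation theorem of Valiant and Vazirani [20], adding $O(k')$ random parity constraints (their number also being random) leaves a satisfiable circuit with exactly one solution with probability $\Omega(1/k')$. An unsatisfiable circuit stays unsatisfiable. Given an instance of size $s$, form $O(k')$ such restrictions independently. Answer "satisfiable" if the preceding procedure reports a solution for any of them. This proves $(*)$.

Trying all values of the extra $k-k'$ inputs shows that $H(k,s)\le s^{O(1)}H(k',s)$. Hence $\Delta\le s^{O(1)}\sqrt{T/H(k,s)}$. Summing over the moves, and adding $2^{-3s}$ at each end, completes the proof. □

**WNFL3:** Assume A1 and A2. Let $f$ be compressible and few-valued, let $1\le k\le n$, and put $r=\min(N,\,4s\cdot4^k)$. From a length $r$ performance vector of random search on $f$, and no other information about $f$, a counterfeit description can be produced in time polynomial in $r$ and $s$. A test of cost $T$ distinguishes it from $\mathcal S(f)$ with advantage at most

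$$s^c\sqrt{T/H(k,s)}.$$

**Proof:** Round the observed frequencies to a histogram on $N$ points, using only observed values. Let $g$ be the nondecreasing function with that histogram, and output $\mathcal S(g)$.

If $r=N$, the histogram is exact. Otherwise apply Hoeffding's inequality, which is valid for sampling without replacement [10], to each of the at most $2^s$ sets of values. The observed distribution is farther than $2^{-k-1}$ from the true one with probability at most

$$2^s\exp(-2r\,4^{-k-1})=2^se^{-2s}\le2^{-s}.$$

Rounding adds at most $s/N\le2^{-k-1}$ to the distance. So LEMMA6 applies except with probability $2^{-s}$, and this term is absorbed in the stated bound. □

General circuits cannot be obfuscated so as to reveal only their blackbox behavior [1]. WNFL3 avoids that impossibility because it preserves the permutation closure and not the function itself.

## 7 Sharpening White-Box No Free Lunch

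The preceding bounds yield necessary and sufficient conditions. A *scrambler for size $n^a$* is any randomized algorithm, running in time polynomial in $n$, that turns each description $f$ of size at most $n^a$ into a description of a member of $[f]$. The following statements refer to all sufficiently large $n$.

**WNFL:** Assume A1 and A2.

1. $\gamma=1$ if and only if, for every $a\ge2$ and $\varepsilon>0$, some scrambler for size $n^a$ has this property: on its output, every white-box algorithm of cost $T$ reaches a value of density $\delta$ with probability at most $2^{\varepsilon n}\,T\delta$. When $\gamma=1$, the scrambler can be chosen so that the probability is also at most $n^{O(1)}T\delta^{1-\varepsilon}$ for functions that are nondecreasing or have at most $n^a$ values.
2. $\gamma>0$ if and only if, for every $a\ge2$, some scrambler for size $n^a$ has this property: for functions with at most $n^a$ values, and all $T\le N$ and $1/N\le\eta<1$, its output can be counterfeited from $(nT/\eta)^{O(1)}$ steps of random search so that tests of cost $T$ have advantage at most $\eta$.

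**Proof:** (1) Suppose $\gamma=1$. Choose $b\ge a$ with $H(k,k^b)\ge2^{(1-\varepsilon/2)k}$ for all large $k$, and use $\mathcal S$ with $s=n^b$. Then $\Lambda(k)=O(2^{\varepsilon k/2})$ for all $k\le n$, and WNFL2 gives both bounds.

Conversely, scramble a needle-in-a-haystack function, whose optimum has density $2^{-n}$. The output has polynomial size. By LEMMA5, for some $b$ an algorithm of cost $n^bH(n,n^b)$ finds the optimum with probability at least $1/3$. The assumed bound gives

$$H(n,n^b)\ge\frac{2^{(1-\varepsilon)n}}{3n^b}.$$

Hence $\gamma\ge1-\varepsilon$ for every $\varepsilon>0$.

(2) Suppose $\gamma>0$. Choose $b\ge a$ and $k_0$ with $H(k,k^b)\ge2^{\gamma k/2}$ for $k\ge k_0$, and use $\mathcal S$ with $s=n^b$. Take the least $k\ge k_0$ for which $s^c\sqrt{T\,2^{-\gamma k/2}}\le\eta$. Then $4s\cdot4^k=(nT/\eta)^{O(1)}$. If $k\le n$, apply WNFL3. If $k>n$, random search can see the whole histogram, and LEMMA2 gives advantage at most $2^{-3s}\le\eta$.

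Conversely, for some $b$, a test of cost $T=n^bH(n,n^b)$ decides with error at most $1/10$ whether a scrambled description takes a nonzero value. Suppose $T\le N$, and take $\eta=1/10$. The test then has advantage at least $3/5$ on the counterfeits for a needle function and for the zero function.

But $r$ steps of random search see a difference between these functions with probability at most $r/N$. Therefore $(10nT)^{O(1)}\ge3N/5$. So $T\ge2^{\Omega(n)}$, which is also true if $T>N$. Hence $\gamma>0$. □

## 8 Examples and Problem Description Length

The extreme closures considered in [17] illustrate these results. A1 and A2 remain in force, and $s$ is a suitable polynomial in $n$.

For a needle-in-a-haystack function, the natural description gives away the optimum. On the scrambled description, finding it with constant probability costs $\Omega(H(n,s))-s^c$. Up to polynomial changes in cost and instance size, this matches LEMMA5.

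For a decision problem, the closure is determined by the number $i$ of solutions. By WNFL1, any compressible Boolean function with $i$ solutions becomes indistinguishable, once scrambled, from the scrambled predicate "$x<i$". The scrambler does not need to know $i$.

The function that counts ones takes $n+1$ values, and the value $n/2+t\sqrt n$ has density at most $e^{-2t^2}$. If $\gamma>0$, WNFL2 shows that a polynomial cost algorithm reading its scrambled description obtains at most $n/2+O(\sqrt{n\log n})$, with probability tending to one. Random search achieves the same order.

At the other extreme is the closure of the identity, which has $N!$ members, almost all incompressible. The scrambler produces at most $2^{s^{O(1)}}$ of them. This set is not closed under permutation, so by [17] an exact No Free Lunch result fails over it. Nevertheless, if $\gamma=1$, an algorithm of cost $T$ holding the description finds a point in the best fraction $\delta$ with probability at most $n^{O(1)}T\delta^{1-\varepsilon}$. The scrambled identity is also a trapdoor permutation of $\{0,1\}^n$. The key inverts it, while LEMMA4 bounds the chance of inverting any prescribed value without the key by $12(T+s^c)/H(n,s)$.

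## 9 Conclusions

Assuming subexponentially secure obfuscation and one-way functions, No Free Lunch has been extended to compactly described functions whose descriptions are public. The permutation closure remains the natural unit, since it is all that a scrambled description reveals (with one dummy bit when there are many values). The advantage over random search is governed by the worst-case complexity of circuit satisfiability, and both necessary and sufficient conditions are obtained.

Three questions are left open: whether obfuscation is necessary, whether the dummy bit can always be removed, and whether the second bound of WNFL2 holds for every compressible function.
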